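# THE ALMOST SURE BEHAVIOR OF A UNIMODAL DENSITY ESTIMATE AT A JUMP

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\hat f_n$ be the unimodal maximum likelihood estimate of a density $f$, computed with a preliminary mode $M_n$. Suppose that $M_n\to m$, where $m$ need not be the true mode. For square integrable unimodal $f$ and $m$ in its support, Wegman [16, Theorem 4.1] proved that with probability one

$$f_m(x^+)\le\liminf\hat f_n(x)\le\limsup\hat f_n(x)\le f_m(x^-),\qquad x>m,\tag{1.1}$$

and symmetrically for $x<m$. Here $f_m$ is the projection of $f$ on the functions unimodal at $m$. At a jump of $f_m$ these inequalities leave a whole interval of possibilities. We determine how the estimate moves in that interval, how closely it approaches the ends, and when the limits can be removed from (1.1).

To describe the results, let $f$ be bounded and unimodal. Let $x>m$ be a jump of $f_m$ with $f(x^+)>0$, and suppose that $f_m$ is not constant on $(m,x)$. Then $f_m=f$ near $x$. We show that the outer inequalities in (1.1) are equalities. Moreover, $1/\hat f_n(x)$ is asymptotically uniform on $[1/f(x^-),1/f(x^+)]$, both in law and, almost surely, in logarithmic frequency (Theorem 4.1).

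The main result, Theorem 4.2, is an exact test at each end of the interval. Put

$$\psi(u)=u\log^2(1/u)\quad(0<u\le e^{-2}),\qquad\psi(0)=0,\qquad\psi(u)=\psi(e^{-2})\quad(u>e^{-2}).$$

If $\varepsilon_n\ge0$ is nonincreasing with limit zero, the event that $\hat f_n(x)<f(x^-)-\varepsilon_n$ for all large $n$ has probability one or zero according as

$$\sum_n n^{-1}\,\psi\big(\varepsilon_n+f(x-1/n)-f(x^-)\big)$$

converges or diverges. The corresponding test holds at $f(x^+)$. No smoothness of $f$ and no rate for $M_n$ are required. The case $\varepsilon_n=0$ gives a necessary and sufficient condition for $f(x^+)<\hat f_n(x)<f(x^-)$ to hold eventually. Under that condition, the estimate comes within $(\log n)^{-1}(\log\log n)^{-p}$ of a given end infinitely often if and only if $p\le3$. Both theorems are proved under local conditions on $f$ in place of unimodality. Theorem 4.3 gives the lower test at $m$ itself when $M_n\equiv m$.

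Most later pointwise theory concerns continuity points, about which we claim nothing new. It includes the limit laws of Prakasa Rao [13] and, with an estimated mode, of Bickel and Fan [4], the adaptive rates of Cator [6], and the iterated logarithm law of Dümbgen, Wellner and Wolff [7]. Patilea [12] and Jankowski [10] study convergence to the projection when the model is wrong.

The closest work is that of Anevski and Hössjer [1], who obtained a limit distribution at a jump of a monotone density. The existence of the limit law in that case is therefore theirs; its uniform form follows quickly from classical queueing formulas. At a known mode, a reciprocal uniform limit was found by Woodroofe and Sun [17] (see also [2]). The upper class of $\sup_tF_n(t)/t$ for uniform samples was found by Shorack and Wellner [14]. We know of no earlier almost sure result at a jump that goes beyond (1.1).

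The estimate comes near an end of its interval only when the counting process on one side of $x$ avoids crossing a nearly critical line. Section 3 determines how often this happens as the sample grows. The argument uses square root boundaries, whose study goes back to Breiman [5]. It also applies Spitzer's cyclic argument [15] to ladder times for a cone, which were studied by Greenwood and Shaked [9]. That a second time parameter can add a factor to an integral test is familiar from dynamical random walks [11].

**2. The estimate and its limit.** Let $X_1,X_2,\dots$ be independent with an arbitrary density $f$. Write $F$ and $F_n$ for the true and empirical distribution functions. Throughout, the $M_n$ are any random variables converging almost surely to a real number $m$. We work to the right of $m$; statements on the left follow by reflection.

Let $\bar F$ be the least concave majorant of $F$ on $[m,\infty)$, and let $f_m$ be its left derivative. To the right of $M_n$, the estimate is the left derivative of the least concave majorant of $F_n$ on $[M_n,\infty)$:

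$$\hat f_n(x)=\inf_{M_n\le u<x}\ \sup_{v\ge x}\frac{F_n(v)-F_n(u)}{v-u}.\tag{2.1}$$

These are the standard geometric forms [3] of the conditional expectations in [16]. We first record the routine extension of (1.1).

LEMMA 2.1. *For every density $f$, with probability one, (1.1) holds for all $x>m$.*

PROOF. The value of a least concave majorant at $t>m$ is the supremum of the values at $t$ of chords with ends $u\le t\le v$. For $F$, these values are continuous in $u$ at $m$, uniformly in $v\ge t$. Replacing $F$ by $F_n$ changes them by at most $\sup|F_n-F|\to0$. Thus the empirical majorants converge to $\bar F$ on $(m,\infty)$. Now bound their derivatives by difference quotients. ∎

DEFINITION 2.1. A point $x>m$ is a *regular jump* if $a=f_m(x^-)$ exceeds $b=f_m(x^+)$, and $F$ has finite positive left and right derivatives $\alpha$ and $\beta$ at $x$.

Fix such a point and put $G_-(t)=F(x)-F(x-t)$ and $G_+(t)=F(x+t)-F(x)$. Since $\bar F$ is affine near any point where it exceeds $F$, we have $F(x)=\bar F(x)$. Hence

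$$G_-(t)\ge at\quad(0\le t\le x-m),\qquad G_+(t)\le bt\quad(t\ge0),\tag{2.2}$$

and $\beta\le b<a\le\alpha$. For $\lambda>0$ define

$$R_n(\lambda)=n\sup_{t\ge0}\,[F_n(x+t)-F_n(x)-\lambda t],$$

$$L_n(\lambda)=n\sup_{0<t\le x-M_n}[\lambda t-F_n(x)+F_n(x-t)].$$

Both are nonnegative, because almost surely no observation equals $x$. The suprema in (2.1) and in $R_n$ are attained, so

$$\hat f_n(x)\ge\lambda\quad\text{if and only if}\quad R_n(\lambda)\ge L_n(\lambda).\tag{2.3}$$

REMARK. When $M_n$ is an observation, the convention of [16] lowers $F_n$ by $1/n$ between $M_n$ and the next observation. At a regular jump, that interval is eventually bounded away from $x$, so (2.1) changes by $O(1/n)$. This does not affect Theorem 4.1, and the proof of Theorem 4.2 leaves a margin of $n^{-1/3}$ for it.

**3. A Poisson process on one side of a line.** Consider a Poisson process of unit intensity on $(0,\infty)\times\mathbb R$. Let $\Pi^+(s,t)$ and $\Pi^-(s,t)$ count its points in $(0,s]\times(0,t]$ and $(0,s]\times(-t,0]$. The two families are independent. For a sign $\sigma$, also read as $\pm1$, set

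$$W_s^\sigma(\theta)=\sup_{t\ge0}\sigma\,[\Pi^\sigma(s,t)-\theta st],$$

where $\theta>1$ if $\sigma=+$ and $0<\theta<1$ if $\sigma=-$. The maps $(s,t)\mapsto(s/\rho,\rho t)$ preserve the law of the process, so the law of $W_s^\sigma(\theta)$ does not depend on $s$. For $s\le s'\le\kappa s$, monotonicity gives

$$W_s^+(\kappa\theta)\le W_{s'}^+(\theta),\qquad W_{s'}^-(\theta)\le W_s^-(\kappa\theta).\tag{3.1}$$

For every $c>0$, with probability one,

$$\sup_{t\ge cs^{-1/2}}\big|\Pi^\sigma(s,t)/(st)-1\big|=o(s^{-1/5})\qquad(s\to\infty).\tag{3.2}$$

Indeed, for integers $s$ and $k=st$, a relative error above $s^{-2/9}$ has probability at most $2\exp(-ks^{-4/9}/3)$. These bounds are summable over $s$ and $k\ge c\sqrt s/2$, and monotonicity handles the intermediate values.

We use two classical formulas, the ruin formula and the Pollaczek–Khinchine formula [8, Chapters XII and XIV]:

$$P[W_s^-(\theta)>r]=e^{-\gamma r}\quad(r\ge0),\qquad\text{where }\gamma>0\text{ solves }\theta\gamma=1-e^{-\gamma};\tag{3.3}$$

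$$Ee^{-uW_s^+(\theta)}=\frac{(\theta-1)u}{\theta u-1+e^{-u}}\qquad(u>0).\tag{3.4}$$

Let $0<\delta\le\frac12$. For $\theta=1-\delta$, the root in (3.3) lies in $[2\delta,4\delta]$. The formulas also give $EW_s^\sigma(1+\sigma\delta)\le1/(2\delta)$ and $P[W_s^+(1+\delta)=0]=\delta/(1+\delta)$.

In the lemmas of this section, $C$ and $c$ are positive absolute constants which may change between occurrences, $\delta_0$ is a sufficiently small absolute constant, and $\ell=\log(1/\delta)$.

LEMMA 3.1. *If $N$ is a Poisson process of unit rate, $\delta>0$, $r\ge0$ and $0<T\le\infty$, then*

$$P[\sigma(N(t)-t)\le\delta t+r\text{ for all }t\le T]\le C(1+r)(\delta+T^{-1/2}).$$

PROOF. First let $T=\infty$. We may assume $\delta\le\frac12$. For $\sigma=-$, (3.3) gives the bound $4\delta r$. For $\sigma=+$, apply Markov's inequality to (3.4) with $u=1/(1+r)$. Since $u-1+e^{-u}\ge u^2/3$, the bound is $3e\delta(1+r)$.

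For finite $T$, we may assume $d=\delta+T^{-1/2}\le\frac14$. The event that $\sigma(N(T+u)-N(T)-u)\le2du+dT$ for all $u\ge0$ is independent of the event in the lemma. Its probability is at least $1-1/(4d^2T)\ge\frac34$. Together the two events imply $\sigma(N(t)-t)\le2dt+r$ for all $t$, and the first case applies. ∎

The next lemma bounds the cost of letting $s$ vary.

LEMMA 3.2. *For $0<\delta\le\delta_0$, $r\ge0$ and $S>0$,*

$$P[W_s^\sigma(1+\sigma\delta)\le r\text{ for some }s\in[S,2S]]\le C(1+r)\psi(\delta).$$

PROOF. Cover $[S,2S]$ by $C\ell^2$ intervals whose ends have ratio $1+\ell^{-2}$. By scaling, it suffices to obtain the bound $C(1+r)\delta$ for the corresponding event $E$ with $s\in[1,1+\ell^{-2}]$. Put

$$Z(s,t)=\sigma[\Pi^\sigma(s,t)-st],\qquad g(t)=\ell^{-1}\big(1+\min(t,\delta^{-2})\big)^{1/2},$$

$$h(t)=1+\delta t+g(t),\qquad Y=\sup_{t\ge0}\frac{Z(1,t)-r}{h(t)}.$$

Then $Y$ is finite and $h(t)\ge\max(1,\delta t,\sqrt t/\ell)$. We claim that, for an absolute constant $C_1$,

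$$P[Y\le j]\le C(1+r)\,\delta\,e^{C_1j},\qquad j=1,2,\dots.\tag{3.5}$$

This is trivial for $j\ge\ell/2$. Otherwise let $p=\ell/j>2$ and $\Lambda(t)=t+\sigma j(g(t)-g(0))$. Write $\Lambda'=1+\eta$. Then $\eta$ vanishes beyond $\delta^{-2}$, and $p|\eta(t)|\le\frac12(1+t)^{-1/2}$. On $[Y\le j]$,

$$\sigma[\Pi^\sigma(1,t)-\Lambda(t)]\le r+2j+2j\delta\Lambda(t)\quad\text{for all }t.$$

Let $Q$ be the law under which $\Pi^\sigma(1,\cdot)$ is Poisson with mean function $\Lambda$. After a change of time, Lemma 3.1 gives $Q[Y\le j]\le Cj^2(1+r)\delta$. The likelihood ratio satisfies

$$\log E_Q(dP/dQ)^p=\int\big[(1+\eta)^{1-p}-1+(p-1)\eta\big]dt\le C\int p^2\eta^2\,dt\le C\ell.$$

By Hölder's inequality, $P[Y\le j]\le Q[Y\le j]^{1-1/p}e^{C\ell/p}$. Since $\ell/p=j$ and $\delta^{-1/p}=e^j$, this proves (3.5).

Now condition on $\Pi^\sigma(1,\cdot)$, and suppose $j<Y\le j+1$ with $j\ge3$. Let $t$ be the first rational, in a fixed enumeration, for which $Z(1,t)-r>jh(t)$. On $E$ there is an $s\in[1,1+\ell^{-2}]$ with $Z(s,t)-r\le\delta st\le2h(t)$, and therefore

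$$Z(s,t)-Z(1,t)<-(j-2)h(t).$$

As a function of $s$, the left side is conditionally a compensated Poisson process, up to sign. Its final variance is $t/\ell^2\le h(t)^2$. Apply the exponential maximal inequality with parameter $K/h$, where $h=h(t)\ge1$ and $K=C_1+1$. The conditional probability of $E$ is at most

$$\exp\{-K(j-2)+h^2(e^{K/h}-1-K/h)\}\le\exp\{e^K-K(j-2)\}.$$

Multiply by the bound (3.5) for $P[Y\le j+1]$, sum over $j\ge3$, and add $P[Y\le3]$. This gives $P(E)\le C(1+r)\delta$. ∎

A matching lower bound requires control of two values of $s$ at once. We obtain it from a one-sided form of Spitzer's identity.

LEMMA 3.3. *Let $S_k$ be a random walk in $\mathbb R^d$ with $S_0=0$ and independent, identically distributed steps. Let $\mathcal C$ be a Borel set closed under addition. For $0<z<1$,*

$$P[S_k\in\mathcal C\text{ for all }k\ge1]\le\exp\Big\{-\sum_{k\ge1}\frac{z^k}{k}P[S_k\notin\mathcal C]\Big\}.$$

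PROOF. Call $n\ge1$ a ladder time if $S_n-S_j\in\mathcal C$ for $0\le j<n$. Let $p_n$ be the probability of this, with $p_0=1$. Reversing the steps shows that $p_n=P[S_1,\dots,S_n\in\mathcal C]$.

Because $\mathcal C$ is closed under addition, the ladder times form a renewal process, possibly terminating. Let $q_j$ be the probability that the first one equals $j$. Logarithmic differentiation of $\sum p_nz^n=(1-\sum q_jz^j)^{-1}$ gives $\log\sum p_nz^n=\sum c_nz^n/n$, where

$$c_n=\sum_{j=1}^njq_jp_{n-j}=\sum_{r=0}^{n-1}P[n\text{ is a ladder time and }1,\dots,r\text{ are not}].$$

Extend the first $n$ steps periodically in both directions, obtaining a walk $\tilde S$. Call $i$ good if $\tilde S_i-\tilde S_j\in\mathcal C$ for every $j<i$. The $r$th event above implies that $0$ is good and $1,\dots,r$ are not. By cyclic invariance, its probability is at most the probability that $-r$ is the largest nonpositive good index. These last events are disjoint, and each implies $S_n\in\mathcal C$. Thus $c_n\le P[S_n\in\mathcal C]$.

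Finally, $\lim p_n\le(1-z)\sum p_nz^n=\exp\{-\sum(1-c_n)z^n/n\}$. ∎

For a fixed sign $\sigma$ define

$$A_s(\delta)=\begin{cases}[\Pi^+(s,t)\le(1+\delta)st\text{ for all }t\ge0],&\sigma=+,\\ [\Pi^-(s,t)\ge(1-\delta)st\text{ for all }t\ge1/s],&\sigma=-.\end{cases}$$

On this event, $W_s^\sigma(1+\sigma\delta)$ is zero if $\sigma=+$, and at most one if $\sigma=-$.

LEMMA 3.4. *Let $0<\delta'\le\delta\le\delta_0$. Then $P(A_s(\delta))\ge c\delta$, and*

$$P(A_s(\delta)\cap A_{\rho s}(\delta'))\le C\delta\exp\{-c\ell\sqrt{\min(\rho-1,1)}\},\qquad1<\rho\le1/\delta,\tag{3.6}$$

$$P(A_s(\delta)\cap A_{\rho s}(\delta'))\le C\delta(\delta'+\rho^{-1/2}),\qquad\rho\ge2.\tag{3.7}$$

PROOF. Take $s=1$ and write $\Pi$ for $\Pi^\sigma$. If $\sigma=+$, then $P(A_1(\delta))=\delta/(1+\delta)$. If $\sigma=-$, restarting the process at $t=1$ gives

$$P(A_1(\delta))\ge P[\Pi(1,1)\ge2]\,P[W_1^-(1-\delta)\le1]\ge c\delta.$$

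For (3.6), put $\tau=\rho-1$, $\nu=\min(\tau,1)$ and

$$U_k=\sigma[\Pi(1,k)-k]-\delta k,\qquad D_k=\sigma[\Pi(\rho,k)-\Pi(1,k)-\tau k]-\delta\tau k.$$

These are independent random walks. On the event in (3.6), the walk $S_k=(U_k,U_k+D_k)$ stays in $\mathcal C=(-\infty,0]^2$. Moreover,

$$P[S_k\notin\mathcal C]\ge P[U_k>0]+P[-\sqrt{\nu k}<U_k\le0]\;P[D_k\ge\sqrt{\tau k}].$$

By the Berry–Esseen theorem, the first term is at least $\frac12-Ck^{-1/2}-\delta\sqrt k$. Suppose $K/\nu\le k\le1/\delta$, where $K$ is a large absolute constant. Then $\delta\sqrt k\le1$ and $\delta\sqrt{\tau k}\le1$, and the same theorem bounds the two factors in the second term below by $c\sqrt\nu$ and $c$.

Take $z=1-\delta^2$. Then $\sum z^k/k=2\ell$, $\delta\sum z^kk^{-1/2}\le C$, and $z^k\ge\frac12$ for $k\le1/\delta$. Consequently

$$\sum_k\frac{z^k}{k}P[S_k\notin\mathcal C]\ge\ell-C+c\sqrt\nu\,\big(\ell-\log(K/\nu)-1\big).$$

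Since $\sqrt\nu\log(K/\nu)$ is bounded, Lemma 3.3 yields (3.6).

For (3.7), put $J=\Pi(1,1)$ and

$$N_1(t)=\Pi(1,1+t)-J\quad(t\ge0),\qquad N_2(t)=\Pi(\rho,t/\tau)-\Pi(1,t/\tau)\quad(0\le t\le\tau).$$

These three objects are independent, and $N_1,N_2$ are Poisson processes of unit rate. On the event in (3.7),

$$\sigma(N_1(t)-t)\le\delta t+J+2,\qquad\sigma(N_2(t)-t)\le2\delta't+J+2$$

throughout their ranges. Apply Lemma 3.1 to both, given $J$, and use $E(J+3)^2<\infty$. ∎

THEOREM 3.1. *Fix $\sigma$ and a slope $\theta$ for which $W_s^{-\sigma}(\theta)$ is defined. Let $\delta(s)>0$ be defined for large $s$ and nonincreasing, with limit zero. Put $I=\int^\infty\psi(\delta(s))\,ds/s$.*

(i) *If $I<\infty$, then with probability one $W_s^\sigma(1+\sigma\delta(s))>W_s^{-\sigma}(\theta)$ for all large $s$.*

(ii) *If $I=\infty$, then with probability one there are arbitrarily large $s$ for which $A_s(\delta(s))$ occurs, $W_s^{-\sigma}(\theta)\ge3$ and $\delta(s)\ge(\log s)^{-2}$.*

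PROOF. (i) Choose $\kappa\in(1,2]$ so that $\kappa\theta$ and $\theta/\kappa$ lie on the same side of $1$. By (3.1), on $[\kappa^k,\kappa^{k+1}]$ the variable $W_s^{-\sigma}(\theta)$ is bounded by a variable $r_k$ which is independent of $\Pi^\sigma$ and has a finite mean not depending on $k$. Apply Lemma 3.2 given $r_k$. The probability of a failure in this interval is $O(\psi(\delta(\kappa^k)))$, which is summable.

(ii) We may replace $\delta(s)$ by $\min(\delta(s),1/\log s)$, provided divergence is preserved. This is clear if the two functions eventually agree. Otherwise $\delta(S)>1/\log S$ for arbitrarily large $S$, and for such $S$ the new integral over $[\sqrt S,S]$ is at least $\frac12(\log\log S)^2$.

Make this replacement. For a large $s_0$, let $D=\{s\ge s_0:\delta(s)\ge(\log s)^{-2}\}$. The complement of $D$ contributes a finite amount to $I$. Put $w(s)=(\log\log s)^2$. On $D$, the number $\ell=\log(1/\delta(s))$ satisfies $w(s)\le\ell^2\le4w(s)$. Hence

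$$\mu_S=\int_{D\cap[s_0,S]}w(s)\delta(s)\,\frac{ds}s\longrightarrow\infty.$$

Define

$$J_S=\int_{D\cap[s_0,S]}w(s)\,1_{A_s(\delta(s))}\,1[W_s^{-\sigma}(\theta)\ge3]\,\frac{ds}s.$$

The second indicator has constant positive mean and is independent of the first. By Lemma 3.4, $EJ_S$ is at least a fixed positive multiple of $\mu_S$.

In $EJ_S^2$, write the two times as $s$ and $\rho s$ with $\rho>1$. Use (3.6) when $\rho\le\ell^8$ and (3.7) otherwise. The term $\delta\delta'$ in (3.7) contributes at most $C\mu_S^2$. Since $w(\rho s)\le\rho^{1/4}w(s)$, the remaining terms contribute at most

$$C\int_{D\cap[s_0,S]}w(s)^2\delta(s)\left\{\int_1^{\ell^8}\rho^{-3/4}e^{-c\ell\sqrt{\min(\rho-1,1)}}d\rho+\int_{\ell^8}^\infty\rho^{-5/4}d\rho\right\}\frac{ds}s.$$

The expression in braces is at most $C\ell^{-2}$. Thus $EJ_S^2\le C(\mu_S^2+\mu_S)$, and the Paley–Zygmund inequality gives $P[J_\infty=\infty]>0$.

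The configurations in the strips $(k,k+1]\times\mathbb R$ are, after translation, independent and identically distributed. Permuting finitely many of them leaves $\Pi^\pm(s,\cdot)$ unchanged for large $s$. By the Hewitt–Savage law, $P[J_\infty=\infty]=1$. ∎

**4. Behavior at a jump.** Let $x$ be a regular jump. Enlarging the probability space, take an independent Poisson process $N(s)$ of unit rate, with arrival times $T_i$. The points $(T_i,F(X_i)-F(x))$ form a Poisson process on a strip. Complete it independently to the process of Section 3. With $n=N(s)$ we then have, almost surely,

$$n[F_n(x+t)-F_n(x)]=\Pi^+(s,G_+(t)),\qquad n[F_n(x)-F_n(x-t)]=\Pi^-(s,G_-(t)),\tag{4.1}$$

and $n/s=1+o(s^{-1/3})$.

LEMMA 4.1. *Let $0<\lambda_1<\lambda<\lambda_2$. With probability one, for all large $s$ and $n=N(s)$,*

$$W_s^+(\lambda_2/\beta)\le R_n(\lambda)\le W_s^+(\lambda_1/\beta)\qquad\text{if }\lambda_1>b,$$

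$$W_s^-(\lambda_1/\alpha)\le L_n(\lambda)\le W_s^-(\lambda_2/\alpha)\qquad\text{if }\lambda_2<a.$$

PROOF. There is an $r>0$ such that, for all large $s$,

$$\lambda_1sG_+(t)/\beta\le n\lambda t\le\lambda_2sG_+(t)/\beta\qquad(0\le t\le r).$$

By (2.2) and the Glivenko–Cantelli theorem, the terms with $t>r$ in the definition of $R_n(\lambda)$ are eventually all negative. By (3.2), so are the terms with $t>G_+(r)$ in the definitions of $W_s^+(\lambda_i/\beta)$. The first assertion now follows from (4.1).

The second is proved in the same way. The only additional point is that $G_-(t)\ge\lambda_2t$ on $[0,x-M_n]$ for large $n$, by (2.2) and the continuity of $F$. ∎

THEOREM 4.1. *Let $x$ be a regular jump. Let $1/\xi$ be uniform on $[1/\alpha,1/\beta]$, and let $H$ be the distribution function of $\max(b,\min(\xi,a))$. Then $\hat f_n(x)$ converges in law to $H$. With probability one,*

$$\frac1{\log k}\sum_{n\le k}\frac1n\,1[\hat f_n(x)<\lambda]\longrightarrow H(\lambda)$$

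*at every continuity point $\lambda$ of $H$, and the set of limit points of $\hat f_n(x)$ is exactly $[b,a]$.*

PROOF. Define

$$\xi_s=\inf_{u>0}\ \sup_{v\ge0}\frac{\Pi^-(s,\alpha u)+\Pi^+(s,\beta v)}{s(u+v)}.$$

For $\beta<\lambda<\alpha$ we have, as in (2.3), that $\xi_s<\lambda$ if and only if $W_s^+(\lambda/\beta)<W_s^-(\lambda/\alpha)$. Let $\gamma>0$ solve $1-e^{-\gamma}=\gamma\lambda/\alpha$. Independence, (3.3) and (3.4) give

$$P[\xi_s<\lambda]=Ee^{-\gamma W_s^+(\lambda/\beta)}=\frac{\lambda/\beta-1}{\lambda/\beta-\lambda/\alpha}=P[\xi<\lambda].\tag{4.2}$$

The maps $(s,t)\mapsto(e^{-r}s,e^rt)$ preserve area. For large $r$ they move any given compact subset of $(0,\infty)\times\mathbb R$ off itself, so they induce a mixing flow on Poisson configurations. Hence $\xi_{e^r}$ is stationary and ergodic in $r$, and almost surely

$$\frac1{\log S}\int_1^S1[\xi_s<\lambda]\,\frac{ds}s\longrightarrow P[\xi<\lambda].\tag{4.3}$$

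Fix $\lambda\in(b,a)$ and $\kappa>1$ with $b<\lambda/\kappa^3<\kappa^3\lambda<a$. By Lemma 4.1 and (2.3), for large $n$,

$$1[\xi_{T_n}<\lambda/\kappa]\le1[\hat f_n(x)<\lambda]\le1[\xi_{T_n}<\kappa\lambda].$$

The function $s\xi_s$ is nondecreasing, and $T_n/n\to1$. Therefore, for large $n$,

$$1[\xi_s<\lambda/\kappa^3]\le1[\hat f_n(x)<\lambda]\le1[\xi_{s'}<\kappa^3\lambda]$$

whenever $\kappa n\le s\le\kappa(n+1)$ and $(n-1)/\kappa\le s'\le n/\kappa$. The measure $ds/s$ gives the first of these intervals mass at most $1/n$, and the second mass at least $1/n$. Apply (4.2) and (4.3), and let $\kappa\downarrow1$. This proves both limit statements at $\lambda$.

Lemma 2.1 handles $\lambda\notin[b,a]$, and monotonicity passes from rational $\lambda$ to all continuity points. The last assertion follows from Lemma 2.1 and the fact that $H$ has support $[b,a]$. ∎

COROLLARY 4.1. *If $f$ is bounded and unimodal, then with probability one both outer inequalities in (1.1) are equalities at every $x>m$ interior to the support of $f$.*

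Indeed, the jumps of $f_m$ at such points are regular and countable in number. The right end of the support must be excluded, since the estimate vanishes there.

We turn to the main result. For small $t>0$ put

$$\omega_-(t)=f_m(x-t)-a,\qquad\omega_+(t)=b-f_m(x+t).$$

Let $\varepsilon_n\ge0$ be nonincreasing with limit zero, and consider the series, taken over large $n$,

$$\Sigma_\sigma=\sum_n n^{-1}\psi\big(\varepsilon_n+\omega_\sigma(1/n)\big).$$

The function $\psi$ is nondecreasing and concave, hence subadditive. Thus $\Sigma_\sigma<\infty$ if and only if

$$\sum_n\psi(\varepsilon_n)/n<\infty\qquad\text{and}\qquad\int_0\psi(\omega_\sigma(t))\,dt/t<\infty.\tag{4.4}$$

THEOREM 4.2. *Let $x$ be a regular jump.*

(i) *Suppose $F=\bar F$ on a right neighborhood of $x$. If $\Sigma_+<\infty$, then with probability one $\hat f_n(x)>f_m(x^+)+\varepsilon_n$ for all large $n$. If $\Sigma_+=\infty$, then with probability one $\hat f_n(x)<f_m(x^+)+\varepsilon_n$ infinitely often.*

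(ii) *Suppose $F=\bar F$ on a left neighborhood of $x$. Suppose also that $f_m$ is not constant on $(m,x)$, or else that $M_n\ge m$ for all $n$. If $\Sigma_-<\infty$, then with probability one $\hat f_n(x)<f_m(x^-)-\varepsilon_n$ for all large $n$. If $\Sigma_-=\infty$, then with probability one $\hat f_n(x)>f_m(x^-)-\varepsilon_n$ infinitely often.*

PROOF. In case (i) take $\sigma=+$; here $b=\beta$. In case (ii) take $\sigma=-$; here $a=\alpha$. For small $h$ and $0\le t\le h$ we have, in the respective cases,

$$G_+(t)\ge(\beta-\omega_+(h))t,\qquad G_-(t)\le(\alpha+\omega_-(h))t.\tag{4.5}$$

Since $F\le\bar F$, with equality at $x$, concavity also gives

$$G_+(t)\le(\beta-\omega_+(h))t+h\omega_+(h),\qquad G_-(t)\ge(\alpha+\omega_-(h))t-h\omega_-(h).\tag{4.6}$$

The first inequality holds for all $t\ge0$, and the second for $0\le t\le x-m$. For small $h$ and large $n$, the second extends to $t\le x-M_n$. This is immediate if $M_n\ge m$. If $f_m$ is not constant on $(m,x)$, it follows by continuity from $G_-(x-m)>\alpha(x-m)$.

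Write $n=N(s)$. We shall choose levels $\lambda_n$ tending to $\beta$ in case (i) and to $\alpha$ in case (ii). Let $(U_n,V_n)$ be $(R_n(\lambda_n),L_n(\lambda_n))$ in case (i), and the reversed pair in case (ii). By Lemma 4.1 and monotonicity in $\lambda$, there are fixed slopes $\theta',\theta''$ such that, for large $s$,

$$W_s^{-\sigma}(\theta')\le V_n\le W_s^{-\sigma}(\theta'').\tag{4.7}$$

Suppose first that $\Sigma_\sigma<\infty$. Take $\lambda_n=\beta+\varepsilon_n+n^{-1/3}$ in case (i) and $\lambda_n=\alpha-\varepsilon_n-n^{-1/3}$ in case (ii). Put

$$\delta=\delta(s)=(1+4/\beta)\big(\varepsilon_{\lfloor s/2\rfloor}+\omega_\sigma(s^{-1/2})+s^{-1/5}\big).$$

By (4.4) and the substitution $t=s^{-1/2}$, the integral in Theorem 3.1 converges. For large $s$, (4.5) gives

$$\sigma n\lambda_nt\le\sigma(1+\sigma\delta)sG_\sigma(t)\qquad(0\le t\le s^{-1/2}).$$

Hence, by (4.1),

$$U_n\ge\sup_{0\le u\le G_\sigma(s^{-1/2})}\sigma[\Pi^\sigma(s,u)-(1+\sigma\delta)su]=W_s^\sigma(1+\sigma\delta).$$

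The equality holds because $\delta\ge s^{-1/5}$, so that by (3.2) the omitted terms are negative. Theorem 3.1(i) and (4.7) show that $U_n>V_n$ eventually. By (2.3), this gives $\hat f_n(x)\ge\lambda_n$ in case (i) and $\hat f_n(x)<\lambda_n$ in case (ii).

Now suppose that $\Sigma_\sigma=\infty$. Take $\lambda_n=\beta+\varepsilon_n-n^{-1/3}$ in case (i) and $\lambda_n=\alpha-\varepsilon_n+n^{-1/3}$ in case (ii). Put

$$\varepsilon=\varepsilon_{\lceil2s\rceil},\qquad\omega=\omega_\sigma(1/s),\qquad\delta=\delta(s)=(\varepsilon+\omega)/(4\alpha).$$

The integral in Theorem 3.1 now diverges. For large $s$ we have $\varepsilon\le\varepsilon_n$ and

$$(1+\delta)(\beta-\omega)\le\beta+\varepsilon-2\alpha\delta,\qquad(1-\delta)(\alpha+\omega)\ge\alpha-\varepsilon+2\alpha\delta.$$

Consider the times $s$ supplied by Theorem 3.1(ii) with $\theta=\theta'$. At these times $\delta\ge(\log s)^{-2}$, which dominates both $n^{-1/3}$ and $|n/s-1|$. Thus (4.6), with $h=1/s$, gives

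$$\sigma(1+\sigma\delta)sG_\sigma(t)\le\sigma n\lambda_nt+1$$

over the whole range of $t$ in the definition of $U_n$. It follows that

$$U_n\le W_s^\sigma(1+\sigma\delta)+1\le2<3\le V_n.$$

By (2.3), infinitely often $\hat f_n(x)<\lambda_n$ in case (i) and $\hat f_n(x)\ge\lambda_n$ in case (ii). ∎

COROLLARY 4.2. *Let $f$ be bounded and unimodal. Let $x>m$ be a jump of $f_m$ with $f(x^+)>0$, and suppose $f_m$ is not constant on $(m,x)$. Then both parts of Theorem 4.2 apply. If*

$$\int_0\big[\psi(\omega_-(t))+\psi(\omega_+(t))\big]\frac{dt}t<\infty,\tag{4.8}$$

*then with probability one*

$$f(x^+)<\hat f_n(x)<f(x^-)\quad\text{for all large }n.$$

*In this case, for $p>0$, the probability that $\hat f_n(x)$ comes within $(\log n)^{-1}(\log\log n)^{-p}$ of a given end infinitely often is one if $p\le3$ and zero if $p>3$. If (4.8) fails, then with probability one $\hat f_n(x)$ lies outside $[f(x^+),f(x^-)]$ infinitely often.*

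PROOF. By [16, Theorem 3.1], $f_m=f$ outside a closed interval which has $m$ as an end and on which $f_m$ is constant. The point $x$ is not in that interval. Since $F(x)=\bar F(x)$, it follows that $F=\bar F$ near $x$. Apply Theorem 4.2 with $\varepsilon_n=0$, and then with $\varepsilon_n=(\log n)^{-1}(\log\log n)^{-p}$. For the latter choice, $\psi(\varepsilon_n)\sim(\log n)^{-1}(\log\log n)^{2-p}$. ∎

A Hölder condition on each side of $x$ implies (4.8). The usual Dini condition does not, as $\omega_-(t)=(\log(1/t))^{-1}(\log\log(1/t))^{-2}$ shows.

The extra hypothesis in Theorem 4.2(ii) concerns only one point, the end of the flat piece of $f_m$ adjacent to $m$. We assert no upper test there for general $M_n$. If $f$ is bounded and unimodal and this point is a regular jump, Theorems 4.1 and 4.2(i) still apply to it.

The lower test also holds at $m$, the point omitted from (1.1), if the mode is held fixed.

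THEOREM 4.3. *Let $M_n\equiv m$. Suppose that $F=\bar F$ on a right neighborhood of $m$ and that $\beta=f_m(m^+)$ is finite and positive. Define $\Sigma_+$ with $\omega_+(t)=\beta-f_m(m+t)$. If $\Sigma_+<\infty$, then with probability one $\hat f_n(m^+)>\beta+\varepsilon_n$ for all large $n$. If $\Sigma_+=\infty$, then with probability one $\hat f_n(m^+)<\beta+\varepsilon_n$ infinitely often.*

PROOF. Use $G_+$, $R_n$ and (4.1) with $x=m$. Since $\hat f_n(m^+)=\sup_{t>0}[F_n(m+t)-F_n(m)]/t$, we have $\hat f_n(m^+)\le\lambda$ if and only if $R_n(\lambda)=0$. When $\Sigma_+<\infty$, the preceding proof gives

$$R_n(\beta+\varepsilon_n+n^{-1/3})\ge W_s^+(1+\delta(s))>0$$

for large $s$, as required.

When $\Sigma_+=\infty$, take $h=1/(4\beta s)$, $\varepsilon=\varepsilon_{\lceil2s\rceil}$, $\omega=\omega_+(h)$ and $\delta=(\varepsilon+\omega)/(4\beta)$. At the times supplied by Theorem 3.1(ii),

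$$\Pi^+(s,G_+(t))\le(1+\delta)sG_+(t)\quad\text{for all }t\ge0.$$

For $t<2h$ the right side is less than one, so the count is zero. For $t\ge2h$, (4.6) bounds the right side by

$$(1+\delta)(\beta-\omega/2)st\le(\beta+\varepsilon-\beta\delta)st.$$

Since $\delta\ge(\log s)^{-2}$, this is at most $n(\beta+\varepsilon_n-n^{-1/3})t$ for large $s$. Hence $R_n(\beta+\varepsilon_n-n^{-1/3})=0$ infinitely often. ∎

For a uniform sample on $(0,1)$, Theorem 4.3 says that $\sup_{t>0}F_n(t)/t\le1+\varepsilon_n$ occurs infinitely often with probability zero or one according as $\sum\psi(\varepsilon_n)/n$ converges or diverges. This is the lower class counterpart of the test in [14].
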